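# The Last log p Subjects: Exact Dimension Limits for Feature Screening Using Restricted Mean Survival Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature screening by restricted mean survival time (RMST) compares stratified and pooled Kaplan–Meier curves up to the last event in each stratum. This restriction time is harmless for one feature. We determine what it costs for $p$ features. For every right-censored data set, the largest index among noise features is bounded by a Greenwood term plus an explicit plateau term. For independent noise features, the bound has the correct order whenever censoring persists in the tail. Sure screening then holds if and only if one observable area tends to zero: the height of the Kaplan–Meier curve when $\log p$ subjects remain, multiplied by the time from there to the last event. For Pareto tails of index $\alpha>1$, any positive rate of proportional censoring lowers the admissible dimension from $\log p=o(n)$ to $\log p=o(n^{1-1/\alpha})$. Stopping the integrals when about $\log p$ subjects remain restores the range $\log p=o(n)$ for every censoring distribution. This requires only a finite mean survival time and does not change the population index.

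## 1 Introduction

Sure independence screening (Fan and Lv, 2008) reduces a very large set of features by ranking a marginal index. Model-free indices for censored outcomes include those of Song et al. (2014), Li et al. (2016) and Chen, Peng and Zhou (2026). Chen, Lam and Liu (2023), henceforth CLL, introduced an index measured in units of time. They split the sample at every value of a feature and average the absolute differences between stratified and pooled RMST. Each comparison runs to the last event in its stratum, so no restriction time has to be chosen. CLL state that dimensions $p=o(e^n)$ are allowed. Their theory, however, assumes an at-risk probability bounded away from zero, whereas their estimator can run into a region where few subjects remain. We ask how many features this estimator can really screen.

For a single curve, integration into the tail is well understood (Gill, 1983; Stute and Wang, 1993), and Tian et al. (2020) justify data-dependent RMST windows. Screening needs exponentially small error probabilities, which those results do not supply. The inequality of Bitouzé et al. (1999) weights the error by the censoring survival function. The Bernstein inequalities of Goldberg (2019), the Greenwood-based inequality of Cui and Papanicolaou (2026), and the screening theory of Chen, Peng and Zhou (2026) all assume a positive at-risk probability at a fixed horizon. All of these are upper bounds, so they cannot locate a dimension at which screening fails. The closest work in spirit is that of Fan, Shao and Zhou (2018) on maximum spurious correlation in uncensored linear models.

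We obtain matching upper and lower bounds for the maximum spurious RMST index. They hold conditionally on the outcomes, in finite samples, with no assumption on the at-risk probability. They yield a necessary and sufficient condition for sure screening and a repair that needs no tuning. The intuition is that a search over $p$ features finds many unusual arrangements of the last $\log p$ subjects. In one of them, a stratum receives censored subjects and the final event but misses the events in between. Its curve then has a long plateau, and the index counts the whole area beneath it.

Section 2 gives the finite-sample bounds. Section 3 derives the screening criterion and the repair. Section 4 works out explicit scenarios, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 RMST Difference Measure for Noise Features

Let $T$ be the failure time and $C$ the censoring time. We observe $Y=T\wedge C$, $\Delta=1(T\le C)$ and continuous features on $n$ independent, identically distributed subjects. A *noise feature* is one that is independent of $(T,C)$.

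Label the outcomes $(y_i,\delta_i)$ backwards in time, so that $y_1\ge\dots\ge y_n$. At ties, censored subjects receive the smaller labels, and remaining ties are broken at random. Thus $[i]=\{1,\dots,i\}$ is the risk set when subject $i$ exits. The Kaplan–Meier curve of a stratum $A\subseteq[n]$ is
$$\hat S_A(t)=\prod_{i\in A:\ y_i\le t}\Big(1-\frac{\delta_i}{|A\cap[i]|}\Big).$$
Let $\tau_A$ be the last event time in $A$, or $0$ if there is none. Write $\hat S$ and $\tau$ when $A=[n]$, and put
$$D(A)=\Big|\int_0^{\tau_A}\{\hat S_A(t)-\hat S(t)\}\,dt\Big|.$$
Following CLL, set $D(A)=0$ when $|A|\le5$. If $A_k$ contains the $k$ subjects with the smallest values of a feature, its index is
$$\hat d=\frac1n\sum_{k=1}^{n-1}\{D(A_k)+D(A_k^c)\}.$$
We study $M_n=\max_{j\le p}\hat d_j$, the maximum over $p$ noise features.

Let $\ell=\lceil\log(n\vee p)\rceil$, and assume $1\le\ell\le n$. Define
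$$s_i=\prod_{l>i}(1-\delta_l/l),\qquad w_i=s_i/i.$$
Here $s_i$ is the height of the pooled curve just before subject $i$ exits, and $w_i$ is the jump that an event would cause there. Since $w_{i-1}/w_i=(i-\delta_i)/(i-1)$, we have $w_1\ge\dots\ge w_n=1/n$. For a horizon $h\ge0$, let $a_i=\int_0^h1(t\ge y_i)\hat S(t)\,dt$ and
$$V(h)=\sum_{i>\ell}\frac{\delta_ia_i^2}{i^2},\qquad b(h)=\max_i\ \delta_i\,w_{i\vee\ell}\,(h-y_i)_+,\qquad Q(h)=\sqrt{\ell V(h)}+\ell\, b(h).$$
Up to a factor of two, $V(h)$ is Greenwood's variance of the RMST with the last $\ell$ terms omitted. We call $\ell b(h)$ the plateau term. Finally, let $\hat\mu=\int_0^\tau\hat S(t)\,dt$.

**Theorem 1.** *Fix any outcomes $(y_i,\delta_i)$. All probabilities below are conditional on them.*

*(a) There is an absolute constant $K$ such that, for each $h\ge0$, with probability at least $1-4(n\vee p)^{-2}$ every noise feature satisfies*
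$$\frac1n\sum_{k=1}^{n-1}\int_0^h\big(|\hat S_{A_k}-\hat S|+|\hat S_{A_k^c}-\hat S|\big)\,dt\le KQ(h).$$
*In particular, $M_n\le KQ(\tau)$ with this probability.*

*(b) For each $\eta\in(0,1)$ there are $c_\eta>0$ and $\ell_\eta$ with the following property. Suppose that the noise features and the outcome are mutually independent, $p\ge n$, and $\ell_\eta\le\ell\le\eta n/3$. Suppose also that $[m]$ contains at least $\eta m$ censored subjects for every $\ell\le m\le n$. Then, with probability at least $1-e^{-\sqrt p/16}$, at least $\sqrt p/4$ noise features satisfy*
$$\hat d_j\ge c_\eta Q(\tau)-\ell\hat\mu/n.$$

Part (a) allows any censoring pattern and any dependence among the features. It averages over strata of all sizes without losing a logarithmic factor. Part (b) shows that both terms of $Q$ are needed. Its correction $\ell\hat\mu/n$ is negligible in the sampling model considered next.

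## 3 Sure Independence Screening With a Data-driven Restriction Time

### 3.1 An Exact Criterion

Let $S$ be the survival function of $T$. For a feature $X$ with distribution function $F$, let $S_x^-$ and $S_x^+$ be the survival functions given $X<x$ and $X\ge x$. Let $t_x^\pm$ be the right endpoints of the distributions of observed event times in these strata, or $0$ if no event can occur. The population index is
$$d=\int\sum_\pm\Big|\int_0^{t_x^\pm}\{S_x^\pm(t)-S(t)\}\,dt\Big|\,dF(x).$$

A *signal* is a feature whose joint law with $T$ does not depend on $n$ and which has $0<d<\infty$. We screen finitely many signals together with $p=p_n$ noise features and keep the top $[n/\log n]$. We say that *sure screening holds* if, for every choice of signals, all of them are kept with probability tending to one.

**Condition 1.** $T$ has a fixed continuous distribution on $(0,\infty)$ with $ET<\infty$. The time $C$ has a fixed distribution on $(0,\infty]$ and is independent of $T$ and the features. Moreover, $P(\Delta=1)>0$ and $\log p=o(n)$.

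**Condition 2.** For some $\eta>0$, $P(\Delta=0,\,Y>t)\ge2\eta\,P(Y>t)$ for all $t\ge0$.

**Condition 3.** The noise features and the outcome are mutually independent.

Condition 1 permits unbounded follow-up and an infinite asymptotic variance. Condition 2 says that censoring persists in the tail. Conditions 2 and 3 are used only for lower bounds. The deciding quantity is the area
$$B_n=s_\ell\,(\tau-y_\ell)_+,$$
which can be read from the pooled Kaplan–Meier plot before any feature is examined.

**Theorem 2.** *Under Condition 1, $M_n\le KB_n+o_P(1)$. If Conditions 2 and 3 also hold and $p\ge n$, then*
$$\tfrac12c_\eta Q(\tau)\le M_n\le KQ(\tau)$$
*with probability tending to one, and $Q(\tau)=B_n+o_P(1)$. Hence $M_n\to0$ in probability if and only if $B_n\to0$ in probability. The same equivalence holds for divergence to infinity.*

**Corollary 1 (Exact dimension limit).** *Under Conditions 1–3 with $p\ge n^2$, sure screening holds if and only if $B_n\to0$ in probability. If $B_n\to\infty$ in probability, every signal is discarded with probability tending to one.*

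Failure is therefore not confined to signals that weaken with $n$. It does require unbounded follow-up, so it lies outside the positivity condition of CLL.

### 3.2 Capped Screening Procedure

Define $\tilde d$ in the same way as $\hat d$, but replace each restriction time $\tau_A$ by $\tau_A\wedge y_\ell$. All comparisons then stop once $\ell$ subjects remain in the pooled sample.

**Theorem 3.** *(a) Under Condition 1 alone, the maximum of $\tilde d_j$ over the noise features tends to zero in probability, and $\tilde d\to d$ in probability for each signal. Hence all signals outrank all noise features with probability tending to one.*

*(b) Let $T$ be continuous and unbounded with $ET<\infty$. Let $p_n\to\infty$ with $\log p_n=o(n)$, and assume Condition 3. There is an independent censoring distribution, with $P(\Delta=0)$ as small as desired, for which the uncapped maximum $M_n$ tends to infinity in probability along a subsequence.*

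Thus the original index has no ranking guarantee valid for all censoring distributions, even for exponential $T$ and arbitrarily slowly growing $p_n$. The capped index has such a guarantee whenever $\log p=o(n)$.

## 4 Analytical Studies

**Scenario 1 (Proportional censoring).** Assume Conditions 1 and 3, $p\ge n^2$, and $P(C>t)=S(t)^{1/\theta-1}$ with $0<\theta<1$. The $\delta_i$ are then independent Bernoulli$(\theta)$ variables, independent of the times. So the censoring rate is $1-\theta$, and Condition 2 holds.

Kolmogorov's inequality applied to $\log s_i=\sum_{l>i}\delta_l\log(1-1/l)$ gives $s_i=(i/n)^\theta\{1+o_P(1)\}$ uniformly in $i\ge\ell$. Also $s_\ell y_\ell=o_P(1)$, by (A4) below. Hence
$$B_n=\{1+o_P(1)\}(\ell/n)^\theta\tau+o_P(1).$$
Since $nS(\tau)^{1/\theta}$ has an exponential limit law, Corollary 1 gives the following table. Sure screening holds exactly when $\log p=o(L_n)$, and all signals are lost when $\log p/L_n\to\infty$.

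| Failure time | Order of $\tau$ | $L_n$ |
|---|---|---|
| Weibull, $S(t)=e^{-t^\beta}$ | $(\log n)^{1/\beta}$ | $n/(\log n)^{1/(\beta\theta)}$ |
| Lognormal, $\log T\sim N(0,\sigma^2)$ | $e^{\sigma\sqrt{2\theta\log n}}$ | $n\,e^{-\sigma\sqrt{(2/\theta)\log n}}$ |
| Pareto or log-logistic, $S(t)\asymp t^{-\alpha}$, $\alpha>1$ | $n^{\theta/\alpha}$ | $n^{1-1/\alpha}$ |

The last limit does not depend on the censoring rate.

**Scenario 2 (No censoring).** Take the same three families with $C=\infty$. Then $\hat S_A\le\min(1,n\hat S/|A|)$, so every feature satisfies
$$|\hat d-\tilde d|\le4\int_{y_\ell}^\infty\hat S\log(e/\hat S)\,dt.$$
By concavity, the expected integrand is at most the integrable function $S\log(e/S)$. Since $y_\ell\to\infty$ in probability, the right side is $o_P(1)$. Theorem 3(a) now gives sure screening for the original index whenever $\log p=o(n)$. The limits in Scenario 1 are therefore caused by censoring, however light, and Condition 2 cannot be dropped.

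**Scenario 3 (An exact rate).** In Scenario 1, let $S(t)=t^{-\alpha}$ for $t\ge1$, and let $\log p\sim n^\omega$ with $0<\omega<1$. Put $\gamma=\theta(1-1/\alpha)$. With probability tending to one, $y_i\asymp(n/i)^{\theta/\alpha}$ uniformly in $i\ge\ell/2$. Together with (A4), this gives $a_i=O_P\{(i/n)^\gamma\}$ uniformly in $i\ge\ell$. Consequently
$$\ell V(\tau)=O_P\{\ell/n+(\ell/n)^{2\gamma}\log n\},\qquad \ell b(\tau)\asymp_P(\ell/n)^\gamma\ell^{\theta/\alpha}.$$
The proof of Theorem 2 shows that $V(\tau)$ is at least of order $1/n$. Therefore
$$M_n\asymp_P n^{-(1-\omega)/2}+n^{-\theta(1-1/\alpha-\omega)}.$$

Take $\alpha=3$ and 10% censoring, so that $V(\tau)$ has the usual order $1/n$. The noise level leaves the order $\sqrt{\log p/n}$ when $\omega>1/4$ and diverges when $\omega>2/3$. For the capped index, Theorem 1(a) gives $O_P(\sqrt{\log p/n})$ for every $\omega<1$.

**Scenario 4 (Bounded follow-up).** If $Y$ is bounded, Condition 1 gives $(\tau-y_\ell)_+\to0$ in probability. The original index then works whenever $\log p=o(n)$, even if the at-risk probability vanishes at the endpoint. This includes the uniform censoring used in the simulations of CLL.

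## 5 Discussion

Using all available follow-up is reasonable for one RMST comparison. With $p$ comparisons, the part of the curve supported by fewer than $\log p$ subjects can decide the ranking. The area $B_n$ diagnoses this problem, and the cap removes it.

The constants in Theorem 1 are not optimized and should not be used as numerical thresholds. The lower bounds require independent noise features. The screening statements concern finitely many fixed signals, and noise that is exactly independent of the outcome. Covariate-dependent censoring and interval censoring are not covered.

## Appendix: Proofs

The positive constants $K$ and $c$ may change from line to line. They are absolute, except that in lower bounds they may depend on $\eta$ or on $\kappa$ in Lemma 3.

### A martingale for all strata

Fix the outcomes and one noise feature. Its ranks $\pi_1,\dots,\pi_n$ form a uniform permutation, and $A_k=\{i:\pi_i\le k\}$. We reveal the ranks in order of time. Let $\mathcal F_i=\sigma(\pi_{i+1},\dots,\pi_n)$, with conditional expectation $E_i$.

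The count $r_{ik}=|A_k\cap[i]|$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the rank $J_i$ of $\pi_i$ among $\pi_1,\dots,\pi_i$ is uniform on $[i]$, and $i\in A_k$ exactly when $J_i\le r_{ik}$. Define
$$\rho_{ik}=\frac{nr_{ik}}{ik},\qquad Z_{ik}=\frac1{s_i}\prod_{l\in A_k,\ l>i}\Big(1-\frac{\delta_l}{r_{lk}}\Big),\qquad e_{ik}=\frac i{i-1}\Big(\frac1i-\frac{1(i\in A_k)}{r_{ik}}\Big).$$
The process $Z$ is a permutation analogue of the Kaplan–Meier ratio martingale of Gill (1980). We have $\rho_{nk}=Z_{nk}=1$. For $i\ge2$ and $r_{ik}\ge1$, direct calculation gives
$$\rho_{i-1,k}=\rho_{ik}(1+e_{ik}),\qquad Z_{i-1,k}=Z_{ik}(1+\delta_ie_{ik}),$$
together with $E_ie_{ik}=0$, $|e_{ik}|\le2/r_{ik}$ and $E_ie_{ik}^2\le4/(ir_{ik})$.

Put $x_{ik}=(\rho_{ik}-1,Z_{ik}-1)\in\mathbb R^2$ and $\epsilon_{ik}=n/(ik)$. Let $I_k$ be the largest $i$ such that
$$i\le\ell,\quad\text{or}\quad\epsilon_{ik}>1,\quad\text{or}\quad|x_{ik}|>1/2.$$
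Call stratum $k$ *live at $i$* if $i>I_k$. This event is in $\mathcal F_i$. For a live stratum, $r_{ik}\ge1/(2\epsilon_{ik})>0$, so
$$|e_{ik}|\le4\epsilon_{ik},\qquad E_ie_{ik}^2\le8\epsilon_{ik}/i,\qquad|x_{i-1,k}-x_{ik}|\le3|e_{ik}|.\tag{A1}$$
Since $e_{ik}\le1$, we also have $Z_{I_k,k}\le3$. Write $\tilde x_{ik}=x_{i\vee I_k,k}$ for the stopped martingale, and let $\bar I=n^{-1}\sum_kI_k$.

**Lemma 1.** *Let $g_1,\dots,g_n\in[0,1]$ be $\mathcal F_i$-measurable, with $g_k=0$ unless $k$ is live at $i$. Suppose that $|W|\le a(i/n)\sum_kg_k|e_{ik}|$ for a constant $a$. Then, for $|\lambda|a\le1/100$,*
$$E_i\exp\{\lambda(W-E_iW)\}\le\exp\Big(K\lambda^2a^2\,\frac1n\sum_kg_k^2\Big).$$

*Proof.* Represent $J_i=\lceil iv\rceil$ with $v$ uniform on $(0,1)$. If $k$ is live and $i\in A_k$, then $i/r_{ik}\le\min(2n/k,1/v)$. Hence $i|e_{ik}|\le4/\max(k/n,v)$ for every live $k$. With $g(u)=g_{\lceil nu\rceil}$,
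$$|W|\le4a\Big\{\frac1v\int_0^vg(u)\,du+\int_v^1\frac{g(u)}u\,du\Big\}.$$
By Hardy's inequalities (Hardy et al., 1952, Theorems 327–328), these two operators have $L^m$ norms at most $m/(m-1)$ and $m$. For integers $m\ge2$, it follows that
$$E_i|W-E_iW|^m\le(16am)^m\int g^m\le m!\,(16ea)^m\int g^2.$$
Summing the exponential series proves the claim. ∎

**Lemma 2.** *There is an absolute $K_1\ge1$ such that the event $\mathcal G=\{\bar I\le K_1\ell\}$ has probability at least $1-e^{-3\ell}$.*

*Proof.* Let $\phi_i=n^{-1}\sum_k|\tilde x_{ik}|^4$ and $\Phi=\sum_{i=1}^n\phi_i$. If stratum $k$ stops because $|x_{I_k,k}|>1/2$, then $|\tilde x_{ik}|^4>1/16$ for all $i\le I_k$. In every case, therefore,
$$I_k\le\ell+n/k+16\sum_i|\tilde x_{ik}|^4.$$
Since $\ell\ge\log n$, averaging gives $\bar I\le3\ell+16\Phi$.

As $\phi_n=0$, we can write $\Phi=\sum_{i=2}^nW_i$ with $W_i=(i-1)(\phi_{i-1}-\phi_i)$. Consider a stratum live at $i$. Abbreviate $x=x_{ik}$ and $\epsilon=\epsilon_{ik}\le1$, and let $z=x_{i-1,k}-x$. By (A1), the mean value theorem, and Taylor's theorem with $E_iz=0$,
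$$\big||x+z|^4-|x|^4\big|\le12(|x|+12\epsilon)^3|e_{ik}|,$$
$$i\,E_i(|x+z|^4-|x|^4)\le432(|x|+12\epsilon)^2\epsilon\le|x|^4/4+K\epsilon^2.$$
Moreover, $n^{-1}\sum_{k\ge n/i}\epsilon_{ik}^2\le2/i$. Thus $E_iW_i\le\phi_i/4+K/i$.

Apply Lemma 1 with $a=12\cdot13^3$ and $g_k=(|x_{ik}|+12\epsilon_{ik})^3/13^3$ on live strata. Here $n^{-1}\sum_kg_k^2\le K(\phi_i+1/i)$. For a sufficiently small absolute $\lambda>0$, we obtain
$$E_ie^{\lambda W_i}\le\exp\{\lambda(\phi_i/2+K/i)\}.$$
Iterating, and using $\sum_{i\ge2}(W_i-\phi_i/2)\ge\Phi/2$, gives $Ee^{\lambda\Phi/2}\le n^{K\lambda}\le e^{K\lambda\ell}$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 1(a)

Write $V=V(h)$ and $b=b(h)$. Since $a_i\le s_i(h-y_i)_+$,
$$\delta_ia_i/i\le b\qquad(i>\ell).\tag{A2}$$
Let $\zeta_{ik}=\delta_iZ_{ik}e_{ik}$ when $k$ is live at $i$, and $\zeta_{ik}=0$ otherwise. Put $N_k(t)=\sum_{i:\,y_i\le t}\zeta_{ik}$.

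The identity $\hat S_{A_k}(t)=\hat S(t)\{1+N_k(t)\}$ holds until the first pooled event with a label $i\le I_k$, if there is one. From then on, both sides lie in $[0,3s_{I_k}]$. By monotonicity of $w$,
$$s_{I_k}(h-y_i)_+\le I_kw_{i\vee\ell}(h-y_i)_+\le I_kb.$$
Consequently,
$$\frac1n\sum_k\int_0^h|\hat S_{A_k}-\hat S-\hat SN_k|\,dt\le3b\bar I.\tag{A3}$$

It remains to bound the stopped martingales. We smooth the absolute value, in the spirit of martingale inequalities for smooth norms (Pinelis, 1994). Define
$$v(t)=\sum_{i>\ell,\ y_i\le t}\frac{\delta_i}{i^2},\qquad\sigma_k(t)^2=\frac nkv(t),$$
$$\Psi_i=\frac1n\sum_k\int_0^h\hat S(t)\Big\{\Big(\sum_{l>i,\ y_l\le t}\zeta_{lk}\Big)^2+\sigma_k(t)^2\Big\}^{1/2}dt.$$
Then $n^{-1}\sum_k\int_0^h\hat S|N_k|\le\Psi_\ell$ and $\Psi_n\le2\int_0^h\hat S\sqrt v$.

The second derivative of $z\mapsto(z^2+\sigma^2)^{1/2}$ is at most $1/\sigma$. By (A1), $E_i\zeta_{ik}^2\le18\delta_in/(ki^2)$. Times with $v(t)=0$ contribute nothing. Therefore
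$$\sum_{i>\ell}E_i(\Psi_{i-1}-\Psi_i)\le9\Psi_n.$$
Also $|\Psi_{i-1}-\Psi_i|\le(a_i/n)\sum_k|\zeta_{ik}|$. Apply Lemma 1 with $a=3\delta_ia_i/(2i)$ and $g_k=1$ on live strata. By (A2), the sum of the centered increments has moment generating function at most $e^{K\lambda^2V}$ for $0\le\lambda b\le c$. Chernoff's bound gives
$$\Psi_\ell\le10\Psi_n+KQ(h)$$
with probability at least $1-e^{-3\ell}$.

The nonzero values of the nondecreasing function $v$ lie in $[n^{-2},1]$. Split $\{t\le h:v(t)>0\}$ into at most $K\ell$ intervals, on each of which $v$ varies by a factor of at most two. Since
$$V=\int_0^h\!\!\int_0^h\hat S(t)\hat S(t')\,v(t\wedge t')\,dt\,dt',$$
the squares of the integrals of $\hat S\sqrt v$ over these intervals sum to at most $2V$. Cauchy–Schwarz gives $\Psi_n\le K\sqrt{\ell V}$.

Together with (A3) and Lemma 2, this bounds the contribution of the $A_k$ outside probability $2e^{-3\ell}$. Reversing the ranks handles the $A_k^c$. A union bound over the $p$ features completes the proof. ∎

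### A plateau lemma

Let $i_0$ be the smallest event label, so that $y_{i_0}=\tau$. In the next lemma $\ell$ is an arbitrary integer, and $\ell\ge\log n$ is not needed.

**Lemma 3.** *Fix an integer $\kappa\ge2$, and let $\ell$ be sufficiently large in terms of $\kappa$. Let $i$ be an event label and $m=i\vee\ell$. Suppose that $\kappa m\le n$ and that at least $m$ of the subjects $m+1,\dots,\kappa m$ are censored. Then*
$$P\{\hat d\ge c\,\ell\,w_m(\tau-y_i)\}\ge(\ell/m)^2e^{-\ell/4}.$$

*Proof.* We may assume $y_i<\tau$. Let $\mathcal C$ consist of $m$ of the stated censored subjects. Put
$$m'=\kappa m,\qquad\beta=\frac1{24\log(2\kappa)},\qquad k_1=\lfloor\beta\ell n/m'\rfloor,\qquad\nu=k_1m'/n.$$
For large $\ell$, we have $k_1>5$ and $\beta\ell/2\le\nu\le\beta\ell$. For $k_1\le k\le2k_1$, (A1) and orthogonality of martingale increments give
$$E|\tilde x_{m'k}|^2\le\sum_{l>m'}\frac{72n}{kl^2}\le\frac{72}\nu.$$
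Since $m'>\ell$ and $\epsilon_{m'k}\le1$, such a stratum fails to be live at $m'$ with probability at most $288/\nu$.

Let $\mathcal E\in\mathcal F_{m'}$ be the event that $k_1$, $2k_1$ and at least half of the strata in $[k_1,2k_1]$ are live at $m'$. By Markov's inequality, $P(\mathcal E)\ge1/2$ for large $\ell$. On $\mathcal E$,
$$r_{m',k_1}\ge2,\qquad r:=r_{m',2k_1}\le3\beta\ell\le m/2.$$

Condition on $\mathcal F_{m'}$ and assume $\mathcal E$. The feature orders the subjects of $[m']$ uniformly at random. Consider two possibilities for the first $r$ places in this order:

1. subject $i_0$, then $r-1$ members of $\mathcal C$;
2. subject $i_0$, then subject $i$, then $r-2$ members of $\mathcal C$.

For large $\ell$, each has conditional probability at least
$$(m')^{-2}(2\kappa)^{-r}\ge(m')^{-2}e^{-\ell/8}\ge2(\ell/m)^2e^{-\ell/4}.$$

Each possibility determines the curves of all strata $k_1\le k\le2k_1$ and gives them restriction time $\tau$. The two curves agree before $y_i$. On $[y_i,\tau)$, the first equals $s_{m'}Z_{m'k}$ and the second equals half of this value. For a live stratum, the two signed RMST differences thus differ by at least $s_m(\tau-y_i)/4$. By the triangle inequality, the two values of $D(A_k)$ sum to at least this amount.

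Summing over the live strata shows that one of the two possibilities forces
$$\hat d\ge\frac{k_1}{16n}\,s_m(\tau-y_i)\ge\frac{\beta}{32\kappa}\,\ell\,w_m(\tau-y_i).\qquad∎$$

### Proof of Theorem 1(b)

Take $h=\tau$, and let $\ell$ be large in terms of $\eta$. Let $q$ be the largest number with $P(\hat d\ge q)\ge e^{-\ell/2}$. The number of features with $\hat d_j\ge q$ is binomial with mean at least $\sqrt p/2$. It is therefore at least $\sqrt p/4$ outside probability $e^{-\sqrt p/16}$. It suffices to prove
$$Q(\tau)\le K(q+\ell\hat\mu/n).$$

*Step 1: Removing the early events.* Set $\kappa=\lceil2/\eta\rceil$, so that $\kappa\ell\le n$. Define $b'$ like $b$, with the maximum restricted to $i\le n/\kappa$. Each omitted term is at most $\kappa\tau/n$.

Let $t_*$ be the earliest event time with label at most $n/\kappa$, or $\tau$ if there is none. Before $t_*$ we have $\hat S\ge\lfloor n/\kappa\rfloor/n\ge1/(2\kappa)$, so $t_*\le2\kappa\hat\mu$. Also $(\tau-t_*)/n\le b'$, because every $w_i\ge1/n$. Hence
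$$b\le K(b'+\hat\mu/n).$$

*Step 2: The plateau term.* We show that $q\ge c\ell b'$. Assume $b'>0$, and let the event label $i$ attain $b'$. With $m=i\vee\ell$, the set $[\kappa m]$ contains at least $2m$ censored subjects, so Lemma 3 applies. It proves the claim if $i\le\ell e^{\ell/8}$.

Suppose instead that $i>\ell e^{\ell/8}$. Put $i'=\lfloor\eta i/2\rfloor$, so that $i'\ge\eta i/3>\ell$. At least $\eta i/2$ labels in $(i',i]$ are censored, which gives $w_{i'}\ge(1+\eta/2)w_i$. By maximality of $i$, no event with label at most $i'$ occurs before
$$t_1=y_i+\eta(\tau-y_i)/3.$$

Choose a censored label $i_1<i$, and let $k_0=\lceil ne^{-\ell/16}\rceil$. The event
$$\mathcal E=\{\pi_{i_0}\le k_0,\ \pi_i\le k_0,\ \pi_{i_1}>n/2\}\cap\mathcal G$$
has probability at least $e^{-\ell/8}/4-e^{-3\ell}\ge2e^{-\ell/2}$. On $\mathcal E$, at most $n\bar I/i'\le k_0$ strata fail to be live at $i'$.

Let $\pi'$ be obtained by exchanging the ranks of $i$ and $i_1$. On $\mathcal E$, for $k_0\le k\le n/2$, this replaces $i$ by $i_1$ in $A_k$, and the restriction time remains $\tau$. The new stratum $A_k'$ loses the event at $y_i$, and none of its risk sets is smaller. Therefore $\hat S_{A_k'}\ge\hat S_{A_k}$ everywhere, and
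$$\hat S_{A_k'}(t)\ge(1+1/r_{ik})\hat S_{A_k}(t)\qquad(t\ge y_i).$$
If $k$ is live at $i'$, then $r_{ik}\le3ik/(2n)$, and $\hat S_{A_k}(t)\ge s_{i'}/2\ge\eta iw_i/6$ for $t<t_1$. Integrating over $[y_i,t_1)$ gives
$$D(A_k)+D(A_k')\ge\frac{\eta^2}{27}\,\frac nk\,b'.$$
Thus, on $\mathcal E$,
$$\hat d(\pi)+\hat d(\pi')\ge\frac{\eta^2b'}{27}\sum_{2k_0\le k\le n/2}\frac1k\ge c\ell b'.$$
Both permutations are uniform, so $P(\hat d\ge c\ell b'/2)\ge P(\mathcal E)/2\ge e^{-\ell/2}$, as required.

*Step 3: The Greenwood term.* Let $K_2\ge20K_1$ be a large absolute constant. If $V\le K_2\ell b^2$, Steps 1 and 2 finish the proof. Assume that $V>K_2\ell b^2$. We use an exponential submartingale, as in the lower bounds of Freedman (1975).

Let $\mathcal K=\{k:n/4\le k\le n/2\}$, and put
$$W_i=\frac{a_i}n\sum_{k\in\mathcal K}\zeta_{ik},\qquad N=\sum_{i>\ell}W_i=\frac1n\sum_{k\in\mathcal K}\int_0^\tau\hat SN_k\,dt,\qquad U=\sum_{i>\ell}E_iW_i^2.$$
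For live $k\in\mathcal K$, we have $1/8\le r_{ik}/i\le3/4$. Hence $|W_i|\le K\delta_ia_i/i\le Kb$. Hoeffding's lemma gives $Ee^{2\lambda N}\le e^{K_0\lambda^2V}$ for all $\lambda$, with $K_0$ absolute.

For live $k\le k'$ in $\mathcal K$, nesting of the strata gives
$$E_i(e_{ik}e_{ik'})=\frac{i-r_{ik'}}{(i-1)^2r_{ik'}}\ge\frac1{3i^2}.$$
On $\mathcal G$, at least $n/10$ members of $\mathcal K$ are live at each $i\ge10K_1\ell$. Using $Z_{ik}\ge1/2$ and (A2), we find that on $\mathcal G$,
$$U\ge(V-10K_1\ell b^2)/1200\ge c_0V,\qquad c_0=1/2400.$$

Take $\lambda=\{\ell/(64K_0V)\}^{1/2}$ and $x=c_0\lambda V/8$. For $K_2$ large, $\lambda|W_i|\le1$. The inequality $e^z\ge1+z+z^2/3$ on $[-1,1]$ then gives $E_ie^{\lambda W_i}\ge\exp(\lambda^2E_iW_i^2/4)$. Hence
$$E\exp(\lambda N-\lambda^2U/4)\ge1.$$
On $\mathcal G\cap\{N\le x\}$, the integrand is at most $1/2$ for large $\ell$. Applying Cauchy–Schwarz on the complement yields
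$$P(N>x)\ge e^{-\ell/64}/4-e^{-3\ell}.$$

It remains to ensure that these strata have restriction time $\tau$. Now let $m=\ell\vee i_0$ and $k_*=\lceil n/4\rceil$. Since $W_i=0$ for $i\le m$, the sum $N$ is $\mathcal F_m$-measurable. Moreover,
$$P(\pi_{i_0}\le k_*\mid\mathcal F_m)=r_{mk_*}/m.$$
Hoeffding's (1963) inequality for sampling without replacement gives $P(r_{mk_*}<m/8)\le e^{-\ell/32}$. Thus $\{N>x,\ \pi_{i_0}\le k_*\}\cap\mathcal G$ has probability at least
$$\tfrac18\big(e^{-\ell/64}/4-e^{-3\ell}-e^{-\ell/32}\big)-e^{-3\ell}\ge e^{-\ell/2}.$$
On this event, every stratum in $\mathcal K$ contains $i_0$. By (A3),
$$\hat d\ge x-3K_1\ell b\ge c\sqrt{\ell V}$$
if $K_2$ is large enough. Hence $q\ge c\sqrt{\ell V}$. ∎

### Proof of Theorem 2

We use two standard facts for independent censoring and continuous $S$ (Gill, 1980). First, $\hat S(t)$ is consistent for $t$ below the right endpoint $t_Y$ of $Y$. Second, $\hat S(t\wedge y_1)/S(t\wedge y_1)$ is a nonnegative martingale with mean one on $\{t:S(t)>0\}$. The second fact gives $E\{\hat S(t)1(t\le y_1)\}\le S(t)$. Therefore
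$$R(t):=\int_t^\infty\hat S(u)1(u\le y_1)\,du\quad\text{satisfies}\quad ER(t)\le\int_t^{t_Y}S(u)\,du.\tag{A4}$$
The bound tends to zero as $t\uparrow t_Y$.

Fix $t<t_Y$ and put $\chi=P(Y>t)/2$. With probability tending to one, every label with $y_i\le t$ exceeds $\chi n$, and $\chi n>\ell$. On this event, splitting the sum at time $t$ gives
$$\ell V(h)\le R(t)^2+\frac{2\ell}{\chi n}R(0)^2\qquad(h\le\tau).$$
For $i>\ell$, monotonicity of $w$ gives
$$\ell w_i(y_\ell-y_i)\le s_\ell(y_\ell-t)+\frac{\ell t}{\chi n}\le R(t)+\frac{\ell t}{\chi n}.$$
This bounds both $\ell b(\tau\wedge y_\ell)$ and $\ell b(\tau)-B_n$ from above.

Conversely, if $B_n>0$, let $i$ be the largest event label in $[\ell]$. Then $\hat S\ge s_\ell$ before $y_i$, so
$$\ell b(\tau)\ge s_\ell(\tau-y_i)\ge B_n-R(t).$$
Letting $n\to\infty$ and then $t\uparrow t_Y$, we obtain
$$Q(\tau)=B_n+o_P(1),\qquad Q(\tau\wedge y_\ell)=o_P(1).\tag{A5}$$
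The upper bounds now follow from Theorem 1(a).

For the lower bound, represent each $Y$ as a nonincreasing function of a uniform variable $U$, and break ties using $U$. Every atom of $Y$ is censored, since $T$ is continuous. Condition 2 thus gives $P(\Delta=0\mid U\le u)\ge2\eta$ for all $u\in(0,1]$.

Condition on the $(m+1)$th smallest $U$, taken as $1$ when $m=n$. The number of censored subjects in $[m]$ is then binomial with success probability at least $2\eta$. The censoring hypothesis of Theorem 1(b) therefore fails with probability at most $\sum_{m\ge\ell}e^{-\eta m/4}\to0$.

Finally, choose $t_1<t_2$ such that events occur with positive probability both before $t_1$ and after $t_2$. With probability tending to one, a fixed positive fraction of subjects have $\delta_i=1$ and $a_i\ge(t_2-t_1)S(t_2)/2$. So $nV(\tau)$ is bounded away from zero. Since $\hat\mu=O_P(1)$ and $\ell=o(n)$, we have $\ell\hat\mu/n=o_P\{Q(\tau)\}$. By Theorem 1(b), with probability tending to one, at least $\sqrt p/4$ noise indices are at least $c_\eta Q(\tau)/2$. ∎

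### Consistency for signals

**Lemma 4.** *Under Condition 1, both $\hat d$ and $\tilde d$ converge in probability to $d$ for each signal.*

*Proof.* The two facts preceding (A4) and dominated convergence give $E\int_0^\tau|\hat S-S|\to0$. We may therefore replace the pooled curve by $S$ in both indices.

Each index is an average, over subjects, of the contributions of the strata strictly below and strictly above that subject's feature value. Condition on this value being $x$. Given its size, each stratum $A$ is an independent sample from the corresponding conditional law. For $F$-almost every $x$, its size tends to infinity, and the same two facts give
$$E\int_0^{\tau_A}|\hat S_A-S_x^\pm|\,dt\to0.$$
This expectation is at most $2\int_0^{t_x^\pm}S_x^\pm$, which is $F$-integrable because $d<\infty$ and $ET<\infty$.

Both $\tau_A$ and $\tau_A\wedge y_\ell$ are at most $t_x^\pm$ and converge to it in probability. By dominated convergence, each summand therefore differs by $o(1)$ in $L^1$ from its population counterpart. Exchangeability and the law of large numbers complete the proof. ∎

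### Proof of Corollary 1

If $B_n\to0$ in probability, Theorem 2 and Lemma 4 give sure screening. In general, the proof of Theorem 2 shows that, with probability tending to one, at least $\sqrt p/4>n/\log n$ noise indices are at least $c_\eta B_n/2-o_P(1)$. With Lemma 4, this proves the assertion for $B_n\to\infty$.

If $B_n$ does not tend to zero, then $P(B_n>\varepsilon)\ge\varepsilon$ along a subsequence, for some $\varepsilon>0$. Let $(X,S(T))$ have density $1+\beta(2x-1)(2v-1)$ on the unit square, where $0<\beta<1$. Then
$$S_x^--S=\beta(1-x)S(1-S),\qquad S_x^+-S=-\beta xS(1-S).$$
All strata have the same event endpoint $t^*$, so $d=\beta\int_0^{t^*}S(1-S)\,dt>0$. Choose $\beta$ so that $d<c_\eta\varepsilon/4$. Along the subsequence, this signal is discarded with probability at least $\varepsilon-o(1)$. ∎

### Proof of Theorem 3

Part (a) follows from Theorem 1(a) with $h=\tau\wedge y_\ell$, together with (A5) and Lemma 4.

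For (b), we construct $C$ on points $c_1<c_2<\cdots$, with $g_j=P(C>c_j)$ and $g_0=1$. The censoring rate is at most $S(c_1)$, so take $c_1$ as large as needed. Given $c_j$ and $g_{j-1}$, choose $t'>c_j$ with $S(t')<S(c_j)$. Put $t''=t'+j/S(c_j)$, and choose $c_{j+1}>t''$ with $S(c_{j+1})<S(t'')$.

For a candidate sample size $n$, set $\ell=\lceil\log p_n\rceil$ and $g_j=\ell/\{2nS(c_j)\}$. Since $\ell=o(n)$, we have $g_j\le g_{j-1}/2$ for large $n$. Since also $\ell\to\infty$, the following hold with probability tending to one:

- At most $\ell$ subjects have $Y>c_j$, because their expected number is $\ell/2$.
- At least $2\ell$ subjects are censored at $c_j$, and $s_\ell\ge S(c_j)/2$.
- Both $(c_j,t')$ and $(t'',c_{j+1})$ contain an event, because the expected counts are positive multiples of $\ell$.

These probabilities do not depend on later stages of the construction. On the joint event, subjects $\ell+1,\dots,2\ell$ are all censored. An event $i$ in $(c_j,t')$ has $i\le\ell$ and $s_\ell(\tau-y_i)\ge j/2$. Lemma 3 with $\kappa=2$ then gives $M_n\ge cj$ with conditional probability at least $1-\exp(-p_ne^{-\ell/4})$, which tends to one.

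Choose $n_j>n_{j-1}$ large enough that $g_j\le g_{j-1}/2$ and $P(M_{n_j}\ge cj)\ge1-1/j$. Fix the corresponding $g_j$ and continue. Since $g_j\to0$, this defines a censoring distribution with the required property. ∎
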